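# Optimal Response Time in Broadcast Scheduling with Arbitrarily Little Extra Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A broadcast server stores $n$ pages of unit size and transmits one per time slot. Each transmission serves all waiting requests for that page. We consider the offline problem of minimizing average response time when the server may send a second page once every $1/\epsilon$ slots.

For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm whose schedule costs no more than the best schedule without extra transmissions. This guarantee was previously known only with speed 2, and the best ratio at speed $1+\epsilon$ was $O(1/\epsilon)$. The result also holds for the $\ell_q$ norm of the response times, for each fixed integer $q\ge1$. It does not extend to deadlines: for small enough constant $\epsilon$, it is NP-hard to meet all deadlines at speed $1+\epsilon$, even when they can be met at unit speed.

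## 1 Introduction

In pull-based broadcast scheduling there are unit-size pages $1,\dots,n$ and time slots $1,2,\dots$. At each time $t\ge0$, the server receives $w_{pt}$ requests for page $p$. Such a request is served in the first slot $s>t$ in which $p$ is broadcast, and its response time is $s-t$. All requests are known in advance, and the aim is to minimize the average response time.

A unit-speed schedule broadcasts at most one page per slot. For an integer $1/\epsilon$, a *$(1+\epsilon)$-speed* schedule may broadcast a second page in each slot whose index is a multiple of $1/\epsilon$. An approximation ratio always compares the algorithm with the optimal unit-speed schedule.

The problem is NP-hard [8]. At unit speed, the ratio $O(\sqrt n)$ of [1] was improved to $O(\log^2 n/\log\log n)$ by Bansal, Coppersmith and Sviridenko [3], and then to $\tilde O(\log^{1.5}n)$ by Bansal, Charikar, Krishnaswamy and Li [2]. The last paper also connects the problem with the discrepancy of permutations. From this it derives an $\Omega(\log n)$ integrality gap for the natural LP, and $\log^{1/2-o(1)}n$ hardness unless NP has randomized quasi-polynomial time algorithms.

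The older line of work asks how much extra speed removes the difficulty. Kalyanasundaram, Pruhs and Velauthapillai [14] obtained constant ratios with constant speed. The speed needed for ratio 1 then fell from 6 [8] to 4 [9] and finally to 2 [10]. At speed $1+\epsilon$, Bansal, Charikar, Khanna and Naor [1] achieved ratio $O(1/\epsilon)$, and online algorithms achieve $\mathrm{poly}(1/\epsilon)$ [4, 12]. To our knowledge, no polynomial time algorithm at speed $1+\epsilon$ was known with a ratio independent of $\epsilon$.

The gap in [2] explains the obstacle. Its instances have horizon $T$ and gap $\Omega(\log T)$, and extra transmissions are useless when $1/\epsilon>T$. So at speed $1+\epsilon$, any analysis against the natural LP loses a factor $\Omega(\log(1/\epsilon))$.

**Our Results.** We show that any constant amount of extra speed removes the loss entirely. Let $N$ denote the input size.

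**Theorem 1.1.** *For every fixed $\epsilon>0$ with $1/\epsilon$ an integer, there is a deterministic polynomial time $(1+\epsilon)$-speed 1-approximation algorithm for offline average response time with unit-size pages.*

This is the case $q=1$ of the following theorem.

**Theorem 1.2.** *Let $1/\epsilon$ and $q$ be positive integers. Given an offline instance with unit-size pages, one can deterministically compute a $(1+\epsilon)$-speed schedule whose $\ell_q$ norm of response times is at most that of every unit-speed schedule. The running time is $\exp\exp\big((2/\epsilon)^{O(q^2)}\big)\cdot\mathrm{poly}(N)$.*

The running time cannot be polynomial in $1/\epsilon$ unless P = NP, since taking $1/\epsilon$ larger than the horizon would solve the unit-speed problem. The choice of objective also matters.

**Theorem 1.3.** *There is an $\epsilon_0>0$ such that the following holds for every $\epsilon\le\epsilon_0$ with $1/\epsilon$ an integer. Given requests with deadlines, it is NP-hard to distinguish instances in which a unit-speed schedule meets all deadlines from instances in which no $(1+\epsilon)$-speed schedule does.*

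In particular, Theorem 1.2 fails for arbitrary convex costs, such as tardiness, unless P = NP.

The algorithm rounds a stronger LP, which has a true distribution over schedules on every interval of constant length. Where the LP is nearly certain to broadcast a page within a short time, we follow this distribution. Elsewhere we use random offsets and allow a bounded delay.

The main idea is to compare loss and gain through one quantity. Let $f(s)$ be the LP probability that a given request is still waiting after slot $s$, and let $g=\min(f,1-f)$. If spare slots are filled with independent samples from the LP, the request gains an amount proportional to the sum of $g$ over those slots. We show that everything the rounding loses can be charged to the same sum. The threshold $H$ that defines "a short time" is drawn with probability proportional to $1/H$. This makes the coefficient of the loss as small as we wish, at all time scales at once.

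Several ingredients come from earlier work. Random offsets, and tentative schedules with bounded backlog, are from [1, 3]. Cutting each page's timeline into blocks and rounding their choices iteratively is the framework of [3, 2]. Separate treatment of short and long time scales appears in work of Im and Sviridenko [13] on maximum response time and throughput, which uses a configuration LP for throughput. It also appears in the approximation scheme of Kenyon, Schabanel and Young [16] for push-based broadcast. We also use standard shifting [11] and a standard rounding lemma [5, 15].

**Organization.** Section 2 describes the algorithm and reduces Theorem 1.2 to one inequality about a single request. Section 3 proves that inequality. Section 4 proves Theorem 1.3. Two standard arguments are in Appendix A.

## 2 The Algorithm

We minimize the sum of the $q$-th powers of the response times, and write OPT for its unit-speed optimum. Let $T$ be $n$ plus the last arrival time. An optimal schedule serves every request by slot $T$. We may assume $T\le\mathrm{poly}(N)/\epsilon$, because a period of more than $n+1/\epsilon$ slots without arrivals can be shortened by a multiple of $1/\epsilon$.

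**Notation.** An interval $(a,b]$ consists of the slots $a+1,\dots,b$. Put $k=2/\epsilon$. *Cell* $j$ is the interval $((j-1)k,jk]$, and the multiples of $k$ are *boundaries*. Each cell has room for two extra broadcasts. We call the one in its middle the *repair slot* and the one at its end the *bonus slot*. It is convenient to allow slots $s\le0$. Broadcasts there serve nobody and are discarded at the end.

We use the constants
$$\delta=\frac1{12k},\quad C=13(2k)^q,\quad A=32qk^3(13k)^{q-1}C,\quad K=864k^2(4k+1)A.$$
Let $H^*$ be the least integer for which
$$Z:=\sum_{H=1}^{H^*}\frac1H\ \ge\ 16qk^3(18K)^qC, \tag{2.1}$$
and let $L^*=AkH^*$. Thus $L^*=\exp(k^{O(q^2)})$.

**The LP Relaxation.** For each page $p$ and interval $I\subseteq(0,T]$, a variable $z_p(I)\in[0,1]$ represents the event that $p$ is broadcast in $I$. We set $z_p(\emptyset)=0$. The LP minimizes
$$\sum_{p,t}w_{pt}\sum_{s=t}^{T}\big((s-t+1)^q-(s-t)^q\big)\big(1-z_p(t,s]\big)$$
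subject to the following constraints.

1. $z_p(I)\le z_p(J)$ whenever $I\subseteq J$.
2. $z_p(a,c]\le z_p(a,b]+z_p(b,c]$ whenever $a\le b\le c$.
3. $z_p(t,T]=1$ whenever $w_{pt}>0$.
4. For every interval $W$ of at most $L^*$ slots, there is a distribution $\mu_W$ on unit-speed schedules of $W$ that broadcasts $p$ in $I$ with probability $z_p(I)$, for all $p$ and all intervals $I\subseteq W$.

An optimal schedule gives a feasible solution, so the LP value is at most OPT.

**Lemma 2.1.** *An optimal solution, together with explicit distributions $\mu_W$, can be computed in time $(L^*)^{O(L^*)}\mathrm{poly}(N,T)$.*

The proof is in Appendix A.1. Fix such a solution, and extend it to all intervals by intersecting them with $(0,T]$. Write $y_{ps}=z_p(s-1,s]$, and call $y_p(I)=\sum_{s\in I}y_{ps}$ the *mass* of $p$ in $I$. The constraints imply $z_p(I)\le y_p(I)$ and $\sum_py_{ps}\le1$.

### 2.1 Phase 1: Cutting the Fractional Solution into Pieces

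Draw $H\in\{1,\dots,H^*\}$ with probability $1/(ZH)$, and set
$$L=AkH,\qquad \Lambda=864k^2L,\qquad D=(4k+1)\Lambda=KkH.$$
Partition time into *windows* of $L$ slots, each a union of $AH$ cells, using one of the $AH$ possible shifts uniformly at random. Group consecutive windows into *frames* of $\Lambda$ slots. The final algorithm will try every $H$ and every shift.

**Dense Cells and Zones.** Let $u_p(j)$ be the least number of cells in a run $I$ of consecutive cells that contains cell $j$ and has $z_p(I)\ge1-\delta$. It is infinite if there is no such run. Adding a cell to a run shows that $u_p(j\pm1)\le u_p(j)+1$.

Cell $j$ and its slots are *dense* for $p$ if $u_p(j)\le H$, and *sparse* otherwise. A *zone* of $p$ is a maximal run of dense cells. A *witness* is a run $I$ of at most $H$ cells with $z_p(I)\ge1-\delta$. Every witness lies inside a zone and has mass at least $1/2$.

**Lemma 2.2.**

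*(i) For every cell $j$ and integer $U\ge 1$, at most $4Uk$ pages have $u_p(j)\le U$.*

*(ii) If a zone of $p$ starts right after the boundary $B$, then $H=u_p(B/k+1)$, and $(B,B+Hk]$ is a witness.*

*(iii) At most $4L$ zones, counted over all pages, meet any one window.*

*Proof.* (i) Each such page has mass at least $1/2$ in the $2U-1$ cells centered at $j$. These cells have total mass at most $2Uk$.

(ii) Put $j=B/k$. Then $u_p(j+1)\le H<u_p(j)\le u_p(j+1)+1$, which gives the equality. A witness containing cell $j+1$ cannot contain cell $j$. Extend it to the right until it has $H$ cells.

(iii) Each such zone contains a witness within distance $Hk$ of the window. Witnesses in different zones of one page are disjoint. So there are at most $2(L+2Hk)\le4L$ zones. ∎

**Anchors.** To limit the mass of a piece, we add a few unconditional broadcasts.

**Lemma 2.3.** *One can efficiently choose a set of slots for each page, called its anchors, so that every interval $I$ with $y_p(I)\ge2/\delta$ contains an anchor of $p$, and every frame contains at most $\delta\Lambda$ anchors in total.*

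*Proof.* For page $p$, let slot $s$ occupy the real interval from $y_p(0,s-1]$ to $y_p(0,s]$. Divide $(0,y_p(0,T]]$ into segments of length $1/\delta$, ignoring an incomplete last one. Assign each segment fractionally to the slots, giving each slot $\delta$ times its overlap with the segment.

Each segment is fully assigned, and each frame receives at most $\delta\Lambda$, which is an integer. By integrality of flows, we can assign each segment to one slot that overlaps it while respecting these capacities. The chosen slots are the anchors. An interval of mass at least $2/\delta$ contains a whole segment, and hence an anchor. ∎

**Cuts and Pieces.** We cut the timeline of $p$ between slots $B$ and $B+1$ in three cases.

- A window starts at slot $B+1$, and its first cell is dense for $p$. This is a *window cut*.
- Otherwise, a zone of $p$ starts at slot $B+1$. This is a *zone cut*.
- Otherwise, $B$ is a sparse anchor of $p$. This is an *anchor cut*.

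The resulting intervals are the *pieces* of $p$. Each piece consists of a dense part followed by a sparse part, either of which may be empty. The dense part lies in one window. The sparse part has no anchor except possibly in its last slot, so its mass is less than $2/\delta+1$.

### 2.2 Phase 2: Rounding the Pieces

We first describe random choices that produce *tentative* broadcasts. The choices are organized into *groups*.

Each window $W$ is a group, and it controls the pieces with a nonempty dense part in $W$. It draws a schedule $\sigma$ from $\mu_{W\cap(0,T]}$ and an independent uniform $\theta\in(0,1]$. Each piece with an empty dense part is a group of its own, and draws only $\theta$.

Consider a piece of $p$ with dense part $(b_0,b_1]$. Let $\tau$ be the last slot of this part in which $\sigma$ broadcasts $p$, with $\tau=b_0$ if there is none. Its distribution function is
$$\Phi(a)=\Pr[\tau\le a]=1-z_p(a,b_1]\qquad(b_0\le a\le b_1).$$
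With $\Phi(b_0-1)=0$, define the *offset*
$$\alpha=\Phi(\tau-1)+\theta\,\big(\Phi(\tau)-\Phi(\tau-1)\big).$$
If the dense part is empty, $\alpha=\theta$. In all cases $\alpha$ is uniform on $(0,1]$, and $\tau\le a$ implies $\alpha\le\Phi(a)$.

There are four kinds of tentative broadcasts of $p$.

- A *fixed* broadcast is made in each slot of the dense part where $\sigma$ broadcasts $p$.
- An *offset* broadcast is made in each slot $s$ of the sparse part for which the real interval $\big(y_p(b_1,s-1],\,y_p(b_1,s]\big]$ contains a point of $\alpha+\mathbb Z$.
- A *rescue* is made in slot $B+1$ if $B$ is a zone cut, the interval $(B,B+Hk]$ lies in one window, and $\sigma$ does not broadcast $p$ in that interval.
- An *anchor* broadcast is made at every anchor of $p$.

**Lemma 2.4.** *The probability of a fixed or offset broadcast of $p$ in slot $s$ is $y_{ps}$. If $(a,b]$ lies in one piece of $p$, the probability that it contains no such broadcast is at most $1-z_p(a,b]$.*

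*Proof.* The first claim follows from constraint 4 and the uniformity of $\alpha$. For the second, there are three cases.

If $(a,b]$ is dense, the probability equals $1-z_p(a,b]$. If it is sparse, the probability is $(1-y_p(a,b])_+$, which is no larger. Otherwise $a<b_1<b$. Then having no broadcast forces both $\tau\le a$ and $\alpha>y_p(b_1,b]$, so $y_p(b_1,b]<\alpha\le\Phi(a)$. This has probability at most
$$\big(1-z_p(a,b_1]-y_p(b_1,b]\big)_+\le1-z_p(a,b].\qquad∎$$

For a given $\sigma$, the tentative broadcasts change at only $O(nT)$ values of $\theta$. We therefore regard each group as having an explicit finite list of outcomes, each of positive probability. A *selection* picks one outcome for every group. We never need independence between groups, so we can select with the following lemma, proved in Appendix A.2.

**Lemma 2.5** (after [5, 15])**.** *Suppose each outcome has a cost and a nonnegative load vector of $\ell_1$ norm at most $\Gamma$. One can find in polynomial time a selection whose total cost is at most its expectation, and whose total load in each coordinate exceeds its expectation by at most $2\Gamma$.*

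Let the load vector count the fixed, offset and rescue broadcasts in each frame. By Lemma 2.2(iii), a window controls at most $4L$ pieces. Each piece has at most $2/\delta+1$ offset broadcasts and one rescue. So we may take $\Gamma=9L/\delta\ge L+4L(2/\delta+2)$.

The expected number of fixed and offset broadcasts in a frame is at most $\Lambda$. Each possible rescue has its own witness inside the frame, by Lemma 2.2(ii). Hence there are at most $2\Lambda$ possible rescues, each of probability at most $\delta$. After adding the anchors, the selection from Lemma 2.5 has at most
$$\Lambda+3\delta\Lambda+2\Gamma=\Lambda+\frac{\Lambda}{2k} \tag{2.2}$$
tentative broadcasts in each frame. Call a selection *balanced* if it obeys this bound.

For a window cut $B$ of page $p$, put $r(B)=4k^2u_p(B/k+1)$. For a zone cut, put $r(B)=D$. In both cases $r(B)\le D$.

**Lemma 2.6.** *A balanced selection can be turned into a $(1+\epsilon)$-speed schedule that uses no bonus slot and has these properties.*

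*(i) Every fixed broadcast takes place in its tentative slot.*

*(ii) Every other broadcast with tentative slot $b$ takes place in one of the slots $b,\dots,b+D-1$.*

*(iii) For every window or zone cut $B$ of $p$, the page $p$ is broadcast in $(B,B+r(B)]$.*

*Proof.* Put the fixed broadcasts in their slots. They do not collide, because each window uses a single $\sigma$.

In each window, sort the pages that are dense in its first cell by their value of $u_p$ there. Broadcast the $i$-th page in the repair slot of the $i$-th cell. By Lemma 2.2(i), this gives (iii) for window cuts. It uses at most $4Hk\le AH/2$ repair slots per window, so each frame keeps at least $\Lambda/(2k)$ of them.

The remaining tentative broadcasts of frame $i$, say $a_i$ of them, join a first-in first-out queue at the end of that frame. The queue is served in vacant ordinary slots and unused repair slots. Let $c_i$ be the number of these in frame $i$. Then $c_i\ge\Lambda/(2k)$, and (2.2) gives $c_i\ge a_i$. The queue length at the end of frame $i$ therefore satisfies
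$$Q_i=(Q_{i-1}-c_i)_++a_i\le\max(Q_{i-1},a_i).$$
So $Q_i\le2\Lambda$ for all $i$, and each broadcast leaves the queue within $4k$ further frames. This proves (ii).

Finally, let $B$ be a zone cut. If $(B,B+Hk]$ lies in one window, a fixed broadcast or a rescue gives (iii). Otherwise this dense interval has a window cut in its interior, and $p$ is broadcast by slot $B+Hk+4k^2H\le B+D$. ∎

### 2.3 Phase 3: Using the Bonus Slots

Fix a request for $p$ that arrives at time $t$. We suppress $p$ and $t$ in the following notation:
$$f(s)=1-z_p(t,s],\qquad g(s)=\min\{f(s),1-f(s)\},\qquad \omega(s)=(s-t+1)^q-(s-t)^q.$$
We put $f(s)=1$ for $s\le t$, and use $\omega(s)$ only for $s\ge t$. The function $f$ is nonincreasing and vanishes from $T$ on. The function $\omega$ is nondecreasing, and
$$(s-t+1)^{q-1}\le\omega(s)\le q(s-t+1)^{q-1}.$$

The cost of the request is the sum of $\omega(s)$ over the slots $s\ge t$ after which it is still waiting. Its LP cost is $\sum_{s\ge t}\omega(s)f(s)$. Constraints 1 and 2 give
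$$1-z_p(a,b]\le1-f(a)+f(b)\qquad(t\le a\le b). \tag{2.3}$$

Let $\kappa(s)$ be the sum of $g(B)$ over the window and zone cuts $B$ of $p$ with $t\le B<s<B+r(B)$. Call an event an *alarm for $s$* if it depends on the outcome of at most one group, and every balanced selection that avoids it serves the request by slot $s$.

**Lemma 2.7.** *Let $t\le a\le b\le s$. Suppose that $b\le s-D$, or that all of $(a,b]$ is dense for $p$. Then one can efficiently find an alarm for $s$ of probability at most $1-f(a)+f(b)+\kappa(s)$.*

*Proof.* If some window or zone cut $B\ge t$ has $B+r(B)\le s$, the empty event is an alarm by Lemma 2.6(iii). If an anchor cut lies strictly between $a$ and $b$, then $(a,b]$ is not dense, so $b\le s-D$. That anchor serves the request by slot $s$, and again the empty event is an alarm.

Otherwise, let $B_1<\dots<B_\ell$ be the cuts strictly between $a$ and $b$. All of them are counted in $\kappa(s)$. Put $B_0=a$ and $B_{\ell+1}=b$. Choose the largest $i\le\ell$ such that $i=0$ or $f(B_i)\ge1/2$.

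The event that $(B_i,B_{i+1}]$ has no fixed or offset broadcast of $p$ is an alarm, by Lemma 2.6(i) and (ii). By Lemma 2.4 and (2.3), its probability is at most $1-f(B_i)+f(B_{i+1})$. Here $1-f(B_i)$ equals $1-f(a)$ if $i=0$, and $g(B_i)$ otherwise. Likewise, $f(B_{i+1})$ equals $f(b)$ if $i=\ell$, and $g(B_{i+1})$ otherwise. ∎

For each $s\ge t$, let $\mathcal E(s)$ be the least likely of these alarms, over all admissible $(a,b)$. The certain event is also allowed. Let $P(s)$ be the probability of $\mathcal E(s)$ for the given $H$ and shift. Taking $a=t$ and $b=s-D$ gives
$$P(s)\le f(s-D)+\kappa(s), \tag{2.4}$$
which is trivially true when $s-D<t$. In particular, $P(s)=0$ for $s\ge T+D$, so every balanced selection serves the request by then.

Now suppose that the bonus slot of each cell $j$ independently broadcasts page $p'$ with probability $y_{p'}(\text{cell }j)/k$. Let $\beta(s)$ be the probability that no bonus slot in $(t,s]$ broadcasts $p$. For a boundary $B\ge t$,
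$$\beta(B)\le e^{-y_p(t,B]/k}\le e^{-(1-f(B))/k}\le1-\frac{1-f(B)}{2k}.$$
Since $f(1-f)\ge g/2$, this gives $\beta(B)f(B)\le f(B)-g(B)/(4k)$. Define
$$G=\sum_{\text{boundaries }B\ge t}\omega(B)g(B).$$
Using $\beta P\le\beta f+(P-f)_+$, we obtain
$$\sum_{s\ge t}\omega(s)\beta(s)P(s)\le\sum_{s\ge t}\omega(s)f(s)-\frac G{4k}+\sum_{s\ge t}\omega(s)\big(P(s)-f(s)\big)_+. \tag{2.5}$$
The next lemma says that, on average, the gain $G/(4k)$ pays for the last term.

**Lemma 2.8.** *For every request, with the expectation taken over $H$ and the shift,*
$$\mathbb E\sum_{s\ge t}\omega(s)\big(P(s)-f(s)\big)_+\le\frac G{4k}.$$

*Proof of Theorem 1.2.* For a given $H$ and shift, define the cost of a selection to be
$$\Psi=\sum_{p,t}w_{pt}\sum_{s=t}^{T+D}\omega(s)\,\beta(s)\,\mathbf 1[\mathcal E(s)],$$
where $\omega$, $\beta$ and $\mathcal E$ refer to the request $(p,t)$. Each term depends on at most one group. By (2.5) and Lemma 2.8, for some $H$ and shift the expectation of $\Psi$ is at most the LP value.

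Lemma 2.5 then gives a balanced selection with $\Psi\le\mathrm{OPT}$. Build the schedule of Lemma 2.6. With random bonus slots, its expected cost is at most $\Psi$. Fix the bonus slots one at a time by the method of conditional expectations.

The algorithm does this for every $H$ and shift, and returns the cheapest schedule. The running time follows from Lemma 2.1 and the bound on $L^*$. ∎

## 3 Bounding the Loss of a Request

This section proves Lemma 2.8. The loss has three sources: window cuts, zone cuts, and the delay in the queue. For $q=1$, all powers with exponent $q-1$ below equal 1, and Lemma 3.1 is not needed.

### 3.1 The Time Scale of a Request

Let $F$ be the least integer with $f(t+F)\le\delta$. Define
$$\rho(s)=\max\{s-t,\,F,\,k\},\qquad \hat G=\sum_{\text{boundaries }B}\rho(B)^{q-1}g(B).$$

**Lemma 3.1.** *We have $\hat G\le CG$. Also, $k\,u_p(B/k+1)\le3\rho(B)$ for every boundary $B\ge t$.*

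*Proof.* Only boundaries $B>t$ contribute to $\hat G$. If $F\le2k$, then $\rho(B)\le2k(B-t+1)$, so $\hat G\le(2k)^{q-1}G$.

Suppose $F>2k$. Boundaries $B\ge t+F/2$ have $\rho(B)\le2(B-t)$, so they contribute at most $2^{q-1}G$. Now compare a boundary $B\in(t,t+F/2)$ with a boundary $B'\in[t+F/2,t+F)$. Both have $\rho=F$. Since $f(B')>\delta$ and $1-f(B')\ge g(B)$, we have $g(B')\ge\delta g(B)$. There are at most twice as many boundaries of the first kind as of the second. Hence
$$\hat G\le(1+2/\delta)2^{q-1}G\le CG.$$

For the second claim, take the shortest run of cells containing both $(t,t+F]$ and cell $B/k+1$. Its $z_p$-value is at least $1-\delta$. It has at most $\max\{F,B-t\}+2k\le3\rho(B)$ slots. ∎

We will express the losses from zone cuts and delays in terms of
$$\Theta=\frac{Kk}{Z}\,q(18K)^{q-1}\hat G.$$
The factor $Kk/Z$ is the delay $D$ times the probability of the corresponding $H$. It is the same for every $H$, which is why we use the harmonic distribution.

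### 3.2 The Loss from Cuts

**Lemma 3.2.** $\ \mathbb E\sum_s\omega(s)\kappa(s)\le\dfrac{\hat G}{8kC}+\Theta$.

*Proof.* A cut at $B\ge t$ contributes at most
$$r(B)\cdot q\,\big(B-t+r(B)\big)^{q-1}g(B).$$

For a window cut, $r(B)\le4k^2H$. Lemma 3.1 also gives $r(B)\le12k\rho(B)$. Given $H$, a window starts after $B$ with probability $1/(AH)$. So the window cuts contribute, in expectation, at most
$$\frac{4k^2}{A}\,q(13k)^{q-1}\hat G=\frac{\hat G}{8kC}.$$

By Lemma 2.2(ii), $B$ is a zone cut for at most one value of $H$, namely $u_p(B/k+1)$. For that value, $r(B)=KkH\le3K\rho(B)$. So the zone cuts contribute, in expectation, at most $(Kk/Z)\,q(4K)^{q-1}\hat G\le\Theta$. ∎

### 3.3 The Loss from Delays

Let $X$ be a random slot with $\Pr[X>s]=f(s)$. Let $m$ be the first slot with $f(m)<1/2$, and let $c$ be its cell. Then $t<m\le t+F$. For a given $H$, put
$$h=\lfloor(H-1)/2\rfloor,\qquad B^-=(c-h-1)k,\qquad B^+=(c+h)k.$$
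The interval $(B^-,B^+]$ contains $m$ and has at most $H$ cells. Thus $g(B^-)=1-f(B^-)$ and $g(B^+)=f(B^+)$. Write $\gamma=g(B^-)+g(B^+)$.

**Lemma 3.3.** *For every $H$ and shift, there are numbers $d(s)\ge0$ such that $P(s)\le f(s)+\kappa(s)+d(s)$ for all $s\ge t$, and*
$$\sum_s\omega(s)d(s)\le\frac{D\gamma}{\delta}\,\omega(B^++D)+D\,\mathbb E_X\big[\omega(X+D)\,\mathbf 1[X>B^+]\big]. \tag{3.1}$$

*Proof.* By (2.4), for any $s$ we may take
$$d(s)=f(s-D)-f(s)=\Pr[X\le s<X+D]. \tag{3.2}$$
Use this for $s>B^++D$. There, the event in (3.2) forces $X>B^+$, and each value of $X$ is counted for at most $D$ slots. These slots give the second term of (3.1).

It remains to arrange that the values $d(s)$ for $s\le B^++D$ sum to at most $D\gamma/\delta$. If $\gamma>\delta$, use (3.2) throughout. The sum is then at most $D$.

If $\gamma\le\delta$, then (2.3) and monotonicity give $z_p(B^-,B^+]\ge1-\gamma\ge1-\delta$. So this interval is dense. For $s\le B^-$, use (3.2), for a total of at most $D\Pr[X\le B^-]\le D\gamma$.

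For $B^-<s\le B^++D$, apply Lemma 2.7 with $a=\max\{t,B^-\}$ and $b=\min\{s,B^+\}$. Here $1-f(a)=g(B^-)$ and $f(b)\le f(s)+g(B^+)$, so $d(s)=\gamma$ is valid. There are at most $Hk+D\le2D$ such slots. The total is at most $3D\gamma\le D\gamma/\delta$. ∎

**Lemma 3.4.** *The expectation over $H$ of the right side of (3.1) is at most $(2/\delta+4)\Theta$.*

*Proof.* We have $hk\le B^+-t$ and $H\le2h+2$. Therefore $Hk\le4\rho(B^+)$, and
$$\omega(x+D)\le q\,\big(6K\rho(x)\big)^{q-1}\qquad\text{for all }x\ge B^+. \tag{3.3}$$

Consider the first term of (3.1). If $g(B^-)>0$, then $B^->t$, so $hk<m-t\le F$. In that case $B^+-t\le2F+k$, and so $\rho(B^+)\le3\rho(B^-)$. With (3.3), this gives
$$\gamma\,\omega(B^++D)\le q(18K)^{q-1}\Big(\rho(B^-)^{q-1}g(B^-)+\rho(B^+)^{q-1}g(B^+)\Big).$$
Each boundary occurs as $B^-$ or $B^+$ for at most two values of $H$. So the first term has expectation at most $2\Theta/\delta$.

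For the second term, suppose $X$ lies in cell $i$. The event $X>B^+$ requires $i>c$, and then holds for at most $2(i-c)$ values of $H$. By (3.3), the expectation of the second term is at most
$$\frac{Kk}Z\,q(6K)^{q-1}\;\mathbb E_X\big[2(i-c)_+\,\rho(X)^{q-1}\big].$$
At least half of the indices $j\in\{c,\dots,i-1\}$ satisfy $jk\ge(t+X-k)/2$. For these, $\rho(X)\le3\rho(jk)$. Therefore
$$(i-c)_+\,\rho(X)^{q-1}\le2\cdot3^{q-1}\sum_{j\ge c}\rho(jk)^{q-1}\,\mathbf 1[X>jk].$$
For $j\ge c$ we have $\Pr[X>jk]=g(jk)$, so the last sum has expectation at most $\hat G$. Hence the second term has expectation at most $4\Theta$. ∎

*Proof of Lemma 2.8.* We have $(P-f)_+\le\kappa+d$. By Lemmas 3.2–3.4, the expected loss is at most $\hat G/(8kC)+(5+2/\delta)\Theta$. By (2.1),
$$(5+2/\delta)\Theta\le36k\,\Theta=\frac{2qk^2(18K)^q}{Z}\,\hat G\le\frac{\hat G}{8kC}.$$
The total is at most $\hat G/(4kC)\le G/(4k)$. ∎

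## 4 Hardness with Deadlines

Meeting all deadlines at unit speed is NP-hard [6]. To handle extra speed, we reduce from the same set splitting problem as [2]. A $\pm1$ coloring *splits* a four-element set if it gives two of its elements each color.

**Theorem 4.1** ([2, Theorem 3.1]; see also [7])**.** *There are constants $\eta<1$ and $\Delta$ with the following property. Given $M$ four-element sets, with each element in at most $\Delta$ of them, it is NP-hard to distinguish whether some coloring splits all the sets or no coloring splits more than $\eta M$ of them.*

**Construction.** The pages are the elements. List the sets twice, in the same order, and call the two lists *passes*. The $i$-th entry gets the *block* of slots $(4i-4,4i]$. There are two kinds of requests.

- Each element of the $i$-th entry is requested at time $4i-4$, with deadline $4i$.
- If $i<i'$ are consecutive entries containing an element, it is requested at time $4i-2$, with deadline $4i'-2$.

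### 4.1 Completeness

Suppose a coloring splits every set. In each block, broadcast its two positive elements first and its two negative elements last. Requests of the first kind are served in their block. A request of the second kind is served in block $i$ if its element is negative. If the element is positive, it is served in the first half of block $i'$. So all deadlines are met at unit speed.

### 4.2 Soundness

Suppose a $(1+\epsilon)$-speed schedule meets all deadlines. It makes at most $8\epsilon M$ extra broadcasts in $(0,8M]$. Call an element *bad* if it is broadcast in a block that has an extra broadcast, and *good* otherwise. The number $b$ of bad elements is at most $40\epsilon M$.

Every block must broadcast all four of its elements. So within $(0,8M]$, a good element is broadcast exactly once in each of its blocks, and nowhere else. Label each such occurrence *early* or *late*, according to the half of the block it uses. By the requests of the second kind, every occurrence after an early one is also early.

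In each block, the number of early occurrences of good elements is at most 2. It is also at least 2 minus the number of bad elements in the block's set. So the second pass has at most $\Delta b$ more of these occurrences than the first.

A good element with constant labels contributes nothing to this difference. Every other good element contributes at least 1. Thus all but $(\Delta+1)b$ elements are good and have constant labels. Color these by their labels, and color the rest arbitrarily. This splits all but
$$\Delta(\Delta+1)b\le80\Delta^2\epsilon M$$
sets. For $\epsilon<(1-\eta)/(80\Delta^2)$, more than $\eta M$ sets are split. This proves Theorem 1.3. ∎

## A Proofs from Section 2

### A.1 Solving the LP: Proof of Lemma 2.1

We write constraint 4 with few variables. A schedule of $W$ consists of a *pattern* $\mathcal P$, which is a family of disjoint nonempty subsets of $W$, and an injection from $\mathcal P$ to the pages. There are at most $(L^*+1)^{L^*}$ patterns. For each $W$, introduce nonnegative variables $\nu_{\mathcal P}$ and $\nu_{\mathcal P,S,p}$ for $S\in\mathcal P$, with
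$$\sum_{\mathcal P}\nu_{\mathcal P}=1,\qquad\sum_p\nu_{\mathcal P,S,p}=\nu_{\mathcal P},\qquad\sum_{S\in\mathcal P}\nu_{\mathcal P,S,p}\le\nu_{\mathcal P},$$
$$z_p(I)=\sum_{\mathcal P}\ \sum_{S\in\mathcal P:\,S\cap I\ne\emptyset}\nu_{\mathcal P,S,p}\qquad(I\subseteq W).$$

Every distribution on schedules gives such variables. Conversely, when $\nu_{\mathcal P}>0$, the numbers $\nu_{\mathcal P,S,p}/\nu_{\mathcal P}$ form a fractional bipartite matching that saturates $\mathcal P$. It can be efficiently decomposed into polynomially many injections. Mixing these decompositions with weights $\nu_{\mathcal P}$ gives $\mu_W$. ∎

### A.2 Iterated Rounding: Proof of Lemma 2.5

Keep one variable per outcome, initially equal to its probability. Let $S$ be the set of variables strictly between 0 and 1. Call a coordinate *active* if its load coefficients on $S$ sum to more than $2\Gamma$.

While $S$ is nonempty, fewer than $|S|/2$ coordinates are active. At most $|S|/2$ groups meet $S$, because each group's variables sum to 1. So some nonzero direction supported on $S$ preserves all group sums and all active coordinates. Move along it or its negative, whichever does not increase the cost, until another variable becomes integral. Repeat until $S$ is empty.

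A coordinate's load stays equal to its expectation while the coordinate is active. Once inactive, it stays inactive, and its load changes by at most $2\Gamma$ in total. ∎
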